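\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\IO}{\ensuremath{\mathrm{IO}}}
\newcommand{\JSQ}{\ensuremath{\mathrm{JSQ}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}_4}

\title{\bfseries An Elementary Proof of the Load Balancing Comparison\\
for Overloaded Language Model Serving\\ with Geometric Decode Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronized language model decoding, $G$ workers with $B$ slots each wait for the most heavily loaded worker in every iteration. Chen et al.\ (2026) compared exact minimization of the current imbalance with first come, first served admission and request-count routing. They showed that the ratio of the long-run expected imbalances is at least of order $\sqrt{B\log G}$ when the request distributions are fixed, $B\to\infty$, and $\log(GB)=o(B)$. The result assumes independent geometric decode lengths, bounded nondegenerate i.i.d.\ prompt sizes, and a fixed overloaded release schedule. We give a shorter, elementary proof of their whole theorem, including its finite bounds, under the same assumptions. An explicit assignment with two prompt sizes replaces their lexicographic exchange argument. A knockout tournament among the workers replaces exponential tilting and the Berry--Esseen theorem. The proof also improves the constant in the finite lower bound from $1/1024$ to $1/68$ and removes its separate minimum-capacity hypothesis.
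\end{abstract}

\section{Introduction}\label{sec:intro}

A large language model (LLM) produces a response one token at a time, and each step reads a cache that describes the prompt and the tokens produced so far. The \emph{workload} of a request, measured by the size of this cache, rises by one in every step and vanishes when the response ends. Large deployments spread requests over many workers that synchronize at each step. A worker whose total workload is below the maximum spends part of the step idle.

\citet{chen2026} formulate this loss as an online admission and routing problem. Their main theorem compares two policies in an overloaded system with geometric decode lengths and bounded, nondegenerate i.i.d.\ prompt sizes. The first, $\IO$, fills free slots so as to minimize the current imbalance. The second, $\JSQ$, admits requests in order of release and routes by request counts. With $G$ workers of capacity $B$, fixed request distributions, $B\to\infty$, and $\log(GB)=o(B)$, the long-run expected imbalance is $O(G)$ for $\IO$ and $\Omega(G\sqrt{B\log G})$ for $\JSQ$.

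Each bound has one main difficulty. For $\IO$, one must show that the waiting pool offers a good assignment, although the policy has been depleting that pool selectively. The original proof studies a lexicographically optimal assignment through a sequence of exchanges. For $\JSQ$, one needs the expected maximum of $G$ independent sums when $G$ may grow with $B$. The original proof obtains a moderate-deviation estimate by tilting the workload law, bounding the tilted moments, and applying the Berry--Esseen theorem.

We prove the same theorem without either argument. Our contributions are as follows.

\begin{itemize}
\item \textbf{A two-size assignment.} Under the overload assumption, the pool eventually holds enough requests of each of two sizes to fill the entire system. We fill every vacancy with the smaller size and then switch to the larger size wherever this does not raise the maximum load. The drift inequality for $\IO$ follows in a few lines.
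\item \textbf{A tournament lower bound.} We divide the slots of each worker into about $\log_2G$ blocks and let the workers compete in a knockout tournament, one block per round. Each round compares only two independent sums, so a fourth moment suffices. Under the original growth condition on $\log G$, this gives the constant $1/68$ in place of $1/1024$, with no further hypothesis on $B$.
\item \textbf{A direct treatment of the initial period.} Extending the completion coins into the infinite past makes the auxiliary ages exactly stationary. The strong law of large numbers then replaces the quantitative supply estimates, and the baseline limit needs no virtual Markov chain.
\end{itemize}

\subsection{Related Works}

The model, the theorem, and the only earlier proof we know are due to \citet{chen2026}. We retain several of their ideas: completion coins and ghost ages attached to slots, a drift inequality obtained from a comparison assignment, and conditioning on the coins to analyze the baseline. Our Lemma~\ref{lem:noise} is essentially their noise estimate. The error term in the theorem is defined by that calculation, and we reproduce it in full. No result of their paper is used without proof.

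Two related papers study the same synchronization loss. \citet{bu2026} implement and evaluate fast routing heuristics. \citet{song2026} compute stationary slot moments and use the central limit theorem to approximate the maximum load for a fixed number of workers. The theorem considered here also allows the number of workers to grow.

Expected maxima of independent sums also arise in online learning. \citet{orabona2015} bound them from below for symmetric random walks through tail estimates. Splitting the horizon into blocks and making one binary choice per block is a known route to regret lower bounds \citep{bendavid2009,qiao2026}, and our tournament adapts that idea to independent worker loads. Bounding a first absolute moment by second and fourth moments is the classical fourth moment method; see \citet{berger1997}. Constructing a stationary state from the infinite past goes back to \citet{loynes1962}.

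Section~\ref{sec:model} sets out the model, and Section~\ref{sec:theory} states the theorem and explains the proof mechanism. Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:other} records its consequences for other policies.

\section{Service Model and Policies}\label{sec:model}

\subsection{Workloads, timing, and imbalance}

There are $G\ge2$ workers with $B\ge1$ slots each, giving $n=GB$ slots. The system is empty at iteration $0$. Requests are numbered in order of release, and $A(k)$ of them have been released by iteration $k$. The schedule $A$ is deterministic, finite, and nondecreasing, with $A(0)=0$.

Request $i$ has a prompt size $S_i$, revealed on release, and a decode length $O_i$, revealed only by its completion. If admitted at iteration $x_i$, it holds one slot during iterations $x_i,\ldots,x_i+O_i-1$. At such an iteration $k$, its \emph{age} is $k-x_i$ and its \emph{workload} is $S_i+k-x_i$.

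Iteration $k$ begins with departures and releases. These leave a pool $R_k$ of waiting requests and, on worker $g$, a surviving workload $a_g$ and $c_g$ free slots. A \emph{feasible assignment} places exactly $\min\{|R_k|,\sum_gc_g\}$ waiting requests in distinct free slots. The others remain in the pool. Let $L_g(k)$ be the total workload of worker $g$ after admission, and put $M(k)=\max_gL_g(k)$. The imbalance and its expected average under a policy $\pi$ are
\[
 I(k)=\sum_{g=1}^G\bigl(M(k)-L_g(k)\bigr),\qquad
 \overline I_K^{\pi}=\frac1K\sum_{k=1}^K\E[I(k)].
\]

\subsection{Admission and routing rules}

A policy is \emph{admissible} if it always makes a feasible assignment, using only the releases so far with their prompt sizes, past admissions and completions, and a random seed independent of all $S_i$ and $O_i$. The policy $\IO$ chooses a feasible assignment that minimizes $I(k)$, with any admissible tie rule.

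An admissible policy is \emph{prompt-blind FCFS} if it admits requests in order of release and chooses their workers and slots from release counts, past admissions and completions, and its seed alone. The baseline $\JSQ$ is such a policy. It sends each successive request to a worker with the fewest active requests.

\section{Theory for the Exact Policy}\label{sec:theory}

Fix $p\in(0,1)$, $q=1-p$, an integer $s\ge2$, and a distribution $F$ on $\{1,\ldots,s\}$. All prompt sizes and decode lengths are mutually independent, with
\begin{equation}\label{eq:marks}
 S_i\sim F,\qquad \Pp(O_i=h)=pq^{h-1}\ \ (h\ge1),\qquad
 \rho:=1-\max_t\Pp(S_i=t)>0.
\end{equation}
The release schedule is overloaded in the sense that
\begin{equation}\label{eq:supply}
 \liminf_{k\to\infty}\frac{A(k)}k>\frac{np}{\rho}.
\end{equation}
Let $S\sim F$ and $A_*$ be independent, with $\Pp(A_*=a)=pq^a$ for $a\ge0$. Write
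\[
 U=S+A_*,\qquad \sigma^2=\Var(U)=\Var(S)+q/p^2.
\]
Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:main}
Let $B\ge1$ and $G\ge2$, and assume \eqref{eq:marks} and \eqref{eq:supply}. With the constants defined in \eqref{eq:constants} below,
\begin{equation}\label{eq:upper}
 \limsup_{K\to\infty}\overline I_K^{\IO}\le\frac{(G-1)(s+\varepsilon_{B,G})}{p}.
\end{equation}
If in addition
\begin{equation}\label{eq:condition}
 \log G\le64\sigma^2\lambda_0^2B,
\end{equation}
then the limit below exists and satisfies
\begin{equation}\label{eq:lower}
 \lim_{K\to\infty}\overline I_K^{\JSQ}\ge\frac{G\sigma\sqrt{B\log G}}{68},
\end{equation}
and, reading a positive number divided by zero as $+\infty$,
\begin{equation}\label{eq:ratio}
 \liminf_{K\to\infty}\frac{\overline I_K^{\JSQ}}{\overline I_K^{\IO}}
 \ge\frac{p\sigma}{68(s+\varepsilon_{B,G})}\,\frac G{G-1}\sqrt{B\log G}.
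\end{equation}
Finally, keep $p,F,s$ fixed and let $B\to\infty$ with $G\ge2$ and $\log(GB)=o(B)$. Then $\varepsilon_{B,G}\to0$, and eventually both \eqref{eq:condition} and
\begin{equation}\label{eq:asymptotic}
 \inf_A\ \liminf_{K\to\infty}\frac{\overline I_K^{\JSQ}}{\overline I_K^{\IO}}
 \ge\frac{p\sigma}{136s}\,\frac G{G-1}\sqrt{B\log G}
\end{equation}
hold, where $A$ ranges over the schedules satisfying \eqref{eq:supply}.
\end{theorem}

The constants are those of \citet{chen2026}. With $Z=s+1+A_*$, they are
\begin{equation}\label{eq:constants}
\begin{gathered}
 \mu_2=\E[Z^2],\qquad
 \theta_0=\min\Bigl\{\frac1{s+1},-\frac12\log q\Bigr\},\qquad
 V=pq\,\E[Z^2e^{\theta_0Z}],\\
 \tau=\min\Bigl\{\theta_0,\frac p{2V}\Bigr\},\qquad
 \kappa=\frac{p\tau}4,\qquad
 \lambda_0=\min\Bigl\{\frac{\log2}{2s},\log\frac{1+q}{2q}\Bigr\},\\
 \varepsilon_{B,G}=\sqrt{8npq\mu_2\min\{1,4Ge^{-\kappa B}\}}.
\end{gathered}
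\end{equation}
Here $V$ is finite because $qe^{\theta_0}\le\sqrt q<1$.

Theorem~\ref{thm:main} contains Theorem~1 of \citet{chen2026}. The upper bounds are identical. Their statement has $1024$ and $2048$ where ours has $68$ and $136$. It also supplements \eqref{eq:condition} with the hypothesis $B\ge B_0$, where $B_0=\lceil(64\sqrt2\max\{s,96/p\}/\sigma)^2\rceil$. That hypothesis eventually holds as $B\to\infty$, and we never use it.

\subsection{Proof mechanism}

\subsubsection{Two abundant sizes let each worker act separately}

Condition \eqref{eq:supply} forces the number of waiting requests outside any one size to tend to infinity. There are only finitely many sizes, so eventually two of them, $u<v$, each occur at least $n$ times in the pool. The workers then no longer compete for requests. Worker $g$ can take any load from $a_g+uc_g$ to $a_g+vc_g$ in steps of $v-u$. It can therefore come within $s$ of the level $\max_h(a_h+uc_h)$ unless even its largest option falls short. In a full system, this shortfall is at most $q$ times the worker's previous deficit, minus $Bp$, plus centered noise. The margin $Bp$ absorbs the noise up to an expected error $\varepsilon_{B,G}$.

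\subsubsection{Pairwise comparisons give the logarithmic factor}

Under $\JSQ$, the slot workloads are eventually distributed as independent copies of $U$, up to an event of vanishing probability. Divide each worker into $m\approx\log_2G$ blocks. In round $h$ of a knockout tournament, the worker with the heavier $h$th block advances. In each block, the winner gains the expected advantage of the larger of two independent block sums, which has order $\sigma\sqrt{B/m}$ under \eqref{eq:condition}. Adding over the $m$ rounds gives $\sigma\sqrt{Bm}$.

\section{Conclusion}

In the overloaded geometric model, the comparison between $\IO$ and $\JSQ$ rests on two elementary facts. Two abundant prompt sizes suffice to contract the imbalance, and repeated pairwise comparisons suffice to produce the factor $\sqrt{B\log G}$. Like the original result, ours concerns long-run expected imbalance. It gives no bound on waiting times and does not cover lookahead policies or the heuristics of \citet{bu2026}.

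\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theHsection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\renewcommand{\theproposition}{EC.\arabic{proposition}}

\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We assume \eqref{eq:marks} and \eqref{eq:supply} throughout. Slots are numbered $j=1,\ldots,n$, and $j\in g$ means that slot $j$ belongs to worker $g$.

\subsection{Stationary ghost ages and supply}

Fix an admissible policy. Let $\xi_j(k)$, for all slots $j$ and all $k\in\mathbb Z$, be independent Bernoulli$(p)$ coins, independent of the prompts and the seed. Let the request held in slot $j$ at iteration $k-1$, if any, depart before admission at $k$ exactly when $\xi_j(k)=1$. This gives the trajectory its correct law: decode lengths are hidden, independent, and geometric, so given the prompts, the seed, and the history, active requests finish independently with probability $p$.

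Define the \emph{ghost age}
\[
 X_j(k)=\min\{a\ge0:\xi_j(k-a)=1\}.
\]
For every $k$, the variables $X_1(k),\ldots,X_n(k)$ are independent copies of $A_*$. A request of age $a$ has survived the last $a$ coins of its slot. Its workload is therefore at most $s+X_j(k)$, and
\begin{equation}\label{eq:domination}
 0\le I(k)\le\Gamma_k:=G\sum_{j=1}^n\bigl(s+X_j(k)\bigr).
\end{equation}
The law of $\Gamma_k$ has finite mean and does not depend on $k$. Hence, for any events $H_k$,
\begin{equation}\label{eq:ui}
 \Pp(H_k)\to1\quad\Longrightarrow\quad\E[\Gamma_k\1_{H_k^c}]\to0.
\end{equation}

Call the pool \emph{rich} if it contains at least $n$ requests of each of two distinct sizes.

\begin{lemma}[Eventual supply]\label{lem:supply}
Under any admissible policy, almost surely the following hold for all sufficiently large $k$:
\textup{(i)} $R_k$ is rich;
\textup{(ii)} after admission, every slot $j$ holds a request of age $X_j(k)$.
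\end{lemma}

\begin{proof}
We apply the strong law of large numbers twice. The number of requests admitted before iteration $k$ is at most $n+\sum_{h=1}^k\sum_j\xi_j(h)=npk+o(k)$. For each of the finitely many sizes $t$, at least $(\rho-o(1))A(k)$ released requests have size different from $t$. By \eqref{eq:supply}, the second count minus the first tends to infinity. Thus eventually at least $sn$ waiting requests differ from the most frequent size in $R_k$. Some other size then occurs at least $n$ times, which proves (i).

Once the pool stays rich, every vacancy is filled at once. Each slot later sees a coin equal to $1$, at which time its age and ghost age are both zero. From then on, they grow and reset together. This proves (ii).
\end{proof}

\subsection{The two-size assignment and the upper bound}

Fix $k\ge1$. Let $u<v$ be the two sizes in $\{1,\ldots,s\}$ with the largest counts in $R_k$, with ties broken by a fixed rule. Let $w_j$ be the workload in slot $j$ at iteration $k-1$, or zero if the slot was empty. Define
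\[
 E_g(t)=\sum_{j\in g}(\xi_j(k)-p)(t-w_j-1),\qquad
 N_k=\max_{g}\ \max_{t\in\{u,v\}}|E_g(t)|.
\]

\begin{lemma}[Drift]\label{lem:drift}
Suppose that all slots were occupied at iteration $k-1$ and that $R_k$ is rich. Then some feasible assignment, and hence also the assignment of $\IO$, gives
\begin{equation}\label{eq:drift}
 I(k)\le qI(k-1)+(G-1)\bigl[s+(2N_k-Bp)_+\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Fill every vacancy with a request of size $u$. Let $T=a_r+uc_r$ be the largest resulting load, attained by worker $r$. On each worker, replace the new requests by requests of size $v$, one at a time, until all are replaced or the next replacement would take the load above $T$. We call the result the \emph{two-size assignment}. It is feasible because the pool is rich. Its maximum load is $T$, attained by $r$, and
\begin{equation}\label{eq:deficit}
 T-L_g(k)\le\max\bigl\{s,\ (a_r+uc_r)-(a_g+vc_g)\bigr\}\qquad\text{for every }g.
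\end{equation}
Since all slots were occupied, for every size $t$ we have
\[
 a_g+tc_g=\sum_{j\in g}\bigl[(1-\xi_j(k))(w_j+1)+\xi_j(k)\,t\bigr]
 =q\bigl(L_g(k-1)+B\bigr)+Bpt+E_g(t).
\]
As $v-u\ge1$, the second term of the maximum in \eqref{eq:deficit} is at most $q(M(k-1)-L_g(k-1))-Bp+2N_k$. Therefore
\[
 T-L_g(k)\le q\bigl(M(k-1)-L_g(k-1)\bigr)+s+(2N_k-Bp)_+.
\]
Summing over $g\ne r$ proves \eqref{eq:drift}.
\end{proof}

The next calculation follows \citet{chen2026}.

\begin{lemma}[Completion noise]\label{lem:noise}
Under any admissible policy, $\E(2N_k-Bp)_+\le\varepsilon_{B,G}$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by the prompts, the seed, and all coins up to iteration $k-1$. The pool $R_k$, and hence $u$ and $v$, are $\mathcal F$-measurable, as are the $w_j$. The coins $\xi_j(k)$ are independent of $\mathcal F$. For $t\in\{u,v\}$,
\[
 |t-w_j-1|\le Z_j:=s+1+X_j(k-1),
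\]
and the $Z_j$ are $\mathcal F$-measurable independent copies of $Z$. Computing the variance given $\mathcal F$ yields $\E[E_g(t)^2]\le Bpq\mu_2$. Summing over the $2G$ pairs $(g,t)$ gives $\E[(2N_k)^2]\le8npq\mu_2$.

Next apply $e^x\le1+x+\frac12x^2e^{|x|}$ to each summand given $\mathcal F$, and then use the independence of the $Z_j$. Since $\tau\le\theta_0$ and $\tau V\le p/2$,
\[
 \E\,e^{\pm\tau E_g(t)}
 \le\E\prod_{j\in g}\Bigl(1+\tfrac12\tau^2pqZ_j^2e^{\theta_0Z_j}\Bigr)
 =\bigl(1+\tfrac12\tau^2V\bigr)^B\le e^{\kappa B}.
\]
Because $\tau p/2=2\kappa$, Markov's inequality gives $\Pp(\pm E_g(t)>Bp/2)\le e^{-\kappa B}$. A union bound gives $\Pp(2N_k>Bp)\le\min\{1,4Ge^{-\kappa B}\}$. By Cauchy--Schwarz,
\[
 \E(2N_k-Bp)_+\le\sqrt{\E[(2N_k)^2]\,\Pp(2N_k>Bp)}\le\varepsilon_{B,G}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $e_k=\E[I(k)]$ under $\IO$. By Lemma~\ref{lem:supply}, the hypotheses of Lemma~\ref{lem:drift} hold with probability tending to one. When they fail, use \eqref{eq:domination}. Lemma~\ref{lem:noise} and \eqref{eq:ui} then give
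\[
 e_k\le qe_{k-1}+(G-1)(s+\varepsilon_{B,G})+o(1).
\]
The sequence $e_k$ is bounded by \eqref{eq:domination}. Taking upper limits yields $p\limsup_ke_k\le(G-1)(s+\varepsilon_{B,G})$, and the same bound passes to the averages.
\end{proof}

\subsection{The long-run imbalance of the baseline}

Let $U_1,\ldots,U_n$ be independent copies of $U$, and set
\[
 \Delta=\E\max_g\sum_{j\in g}(U_j-\E U).
\]
The expected imbalance of slots with workloads $U_1,\ldots,U_n$ is $G\Delta$.

\begin{lemma}[Baseline limit]\label{lem:limit}
Under any prompt-blind FCFS policy, $\E[I(k)]\to G\Delta$.
\end{lemma}

\begin{proof}
By induction on $k$, the coins and the seed determine the index of the request in each slot. They therefore determine the event $H_k$ in Lemma~\ref{lem:supply}(ii). On $H_k$, let $i_j$ be the index of the request in slot $j$ at iteration $k$. Outside $H_k$, put $i_j=j$. In either case the indices are distinct, so given the coins and the seed, the $S_{i_j}$ are independent with law $F$. It follows that the variables $S_{i_j}+X_j(k)$ are independent copies of $U$.

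On $H_k$, these variables are the actual workloads. Their imbalance, like $I(k)$, always lies in $[0,\Gamma_k]$. Hence $|\E[I(k)]-G\Delta|\le\E[\Gamma_k\1_{H_k^c}]$, which tends to zero by Lemma~\ref{lem:supply} and \eqref{eq:ui}.
\end{proof}

\subsection{A lower bound by a knockout tournament}

\begin{lemma}[Tournament]\label{lem:tournament}
Fill an array of $2^m$ rows and $m$ columns with independent copies of an integrable, centered variable $Y$. The expected largest row sum is at least $\frac m2\E|Y-Y'|$, where $Y'$ is an independent copy of $Y$.
\end{lemma}

\begin{proof}
Put $\delta=\E\max\{Y,Y'\}=\frac12\E|Y-Y'|$. We use induction on $m$, the case $m=0$ being trivial. Split the rows into two halves. In each half, select the first row that maximizes the sum over columns $1,\ldots,m-1$. Each of these two partial sums has mean at least $(m-1)\delta$. The last entries of the selected rows are independent copies of $Y$, independent of the partial sums. Keep the row with the larger last entry, taking the first in a tie. Its partial sum still has mean at least $(m-1)\delta$, and its last entry has mean $\delta$.
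\end{proof}

\begin{lemma}[Expected maximum]\label{lem:max}
Under \eqref{eq:condition}, $\Delta\ge\sigma\sqrt{B\log G}/68$.
\end{lemma}

\begin{proof}
Take $m=\min\{B,\lfloor\log_2G\rfloor\}\ge1$ and $b=\lfloor B/m\rfloor$, so that $2b\ge B/m$. We first check that
\begin{equation}\label{eq:m}
 \frac{\log G}{64}\le m\le\frac{12\sigma^2B}{s^2}.
\end{equation}
The right inequality follows from \eqref{eq:condition}, $\lambda_0\le(\log2)/(2s)$, and $16\log2<12$. For the left one, the inequality $(\log x)^2\le(x-1)^2/x$ at $x=(1+q)/(2q)$ gives $\lambda_0^2\le p^2/(2q)$. Hence $\sigma^2\lambda_0^2\le(s^2+q/p^2)\lambda_0^2\le\frac14+\frac12<1$, and \eqref{eq:condition} gives $B\ge(\log G)/64$. Also $\lfloor\log_2G\rfloor\ge\frac12\log_2G\ge(\log G)/64$.

Keep $2^m$ workers, and on each keep $m$ disjoint blocks of $b$ slots. Discarding the other workers cannot increase $\Delta$. By Jensen's inequality, neither can discarding the other independent centered summands. Lemma~\ref{lem:tournament} thus gives
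\[
 \Delta\ge\frac m2\,\E|D|,
\]
where $D$ is the difference of two independent sums of $b$ copies of $U$. In particular, $\E D^2=2b\sigma^2$.

The fourth cumulant $\cum(W)=\E(W-\E W)^4-3\Var(W)^2$ is additive over independent summands and unchanged by a change of sign. The prompt satisfies $\cum(S)\le s^2\Var(S)$. The geometric variable has $\cum(A_*)=\nu+6\nu^2$, where $\nu=q/p^2$ is its variance. Thus $\cum(U)\le s^2\sigma^2+6\sigma^4$. Since \eqref{eq:m} gives $2b\sigma^2\ge s^2/12$,
\[
 \frac{\E D^4}{(\E D^2)^2}=3+\frac{\cum(U)}{2b\sigma^4}
 \le3+\frac{s^2}{2b\sigma^2}+\frac3b\le18.
\]
H\"older's inequality $\E D^2\le(\E|D|)^{2/3}(\E D^4)^{1/3}$ now yields $\E|D|\ge\sqrt{\E D^2/18}\ge\sigma\sqrt{B/(18m)}$. Using \eqref{eq:m} once more,
\[
 \Delta\ge\sigma\sqrt{\frac{Bm}{72}}\ge\sigma\sqrt{\frac{B\log G}{4608}}\ge\frac{\sigma\sqrt{B\log G}}{68}.\qedhere
\]
\end{proof}

\subsection{Completing the comparison}

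\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:main}]
Lemmas~\ref{lem:limit} and~\ref{lem:max} give \eqref{eq:lower}. Dividing \eqref{eq:lower} by \eqref{eq:upper} gives \eqref{eq:ratio}. Now fix $p,F,s$, so that $\sigma,\lambda_0,\mu_2,\kappa$ are fixed positive numbers. If $B\to\infty$ and $\log(GB)=o(B)$, then \eqref{eq:condition} eventually holds, and
\[
 \varepsilon_{B,G}^2\le32pq\mu_2\,G^2B\,e^{-\kappa B}\longrightarrow0.
\]
Eventually $\varepsilon_{B,G}\le s$, and \eqref{eq:ratio} then gives \eqref{eq:asymptotic} because its right side does not depend on $A$.
\end{proof}

\section{Other admission and routing policies}\label{app:other}

The proof uses little about either policy. Part (a) below recovers the benchmark extension of \citet{chen2026}, which covers capacity-aware round robin, random routing, and power of two choices. Part (b) shows that the upper bound can be attained without solving an integer program.

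\begin{proposition}\label{prop:other}
Under \eqref{eq:marks} and \eqref{eq:supply}, Theorem~\ref{thm:main} remains true with either or both of the following substitutions:
\begin{enumerate}
\item[\textup{(a)}] $\JSQ$ is replaced by any prompt-blind FCFS policy;
\item[\textup{(b)}] $\IO$ is replaced by any admissible policy that makes the two-size assignment whenever the pool is rich.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:limit} covers every policy in (a). A policy in (b) satisfies \eqref{eq:drift} under the hypotheses of Lemma~\ref{lem:drift}, and Lemmas~\ref{lem:supply} and~\ref{lem:noise} hold for every admissible policy. The rest of the proof is unchanged.
\end{proof}

\end{document}
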